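\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\UR}{\forall\mathbb{R}}
\newcommand{\QN}{\textsc{Quartic-Nonnegativity}}
\newcommand{\SC}{\textsc{Signomial-Convexity}}
\newcommand{\LCC}{\textsc{Log-Coordinate-Convexity}}
\newcommand{\LLC}{\textsc{Log-Log-Convexity}}

\title{Recognizing Signomial Convexity is $\UR$-Complete,\\ Even with One Negative Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A signomial can be convex in its own variables, convex in logarithmic coordinates, or log-log convex. Zheng, Sakos and Varvitsiotis recently proved that testing any of these properties is strongly NP-hard, on a box and globally. We determine the exact complexity: all six problems are complete for the universal theory of the reals, $\UR$. The two logarithmic properties hold automatically when no coefficient is negative. We show that a single negative coefficient already makes them $\UR$-hard, even with integer exponents of bounded total size and polynomially bounded integer coefficients. Moreover, unless $\mathrm P=\mathrm{NP}$, the largest constant that can be subtracted from a posynomial without destroying log-log convexity cannot be efficiently approximated within any factor. The main reduction needs no curvature gap. It builds an arbitrary quartic form out of two fixed bivariate exponential sums.
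\end{abstract}

\section{Introduction}

A \emph{signomial} is a function
\[
 f(x)=\sum_{\alpha}c_\alpha\, x_1^{\alpha_1}\cdots x_n^{\alpha_n},\qquad x\in\R^n_{++},
\]
with finitely many distinct exponent vectors $\alpha\in\R^n$ and nonzero real coefficients. It is a \emph{posynomial} if all coefficients are positive. Its \emph{exponential form} is $g(y)=f(e^y)=\sum_\alpha c_\alpha e^{\alpha\cdot y}$. Besides ordinary convexity of $f$, two other properties make $f$ suitable for convex optimization. We call $f$ \emph{log-coordinate convex} if $g$ is convex, and \emph{log-log convex} if $g$ is positive and $\log g$ is convex. The second property implies the first. Posynomials have both, which is the basis of geometric programming and of its disciplined extension \cite{BKVH,ADB}.

Zheng, Sakos and Varvitsiotis \cite{ZSV} showed that each of the three properties is strongly NP-hard to recognize, whether the domain is a box or the whole space. They give no upper bound. Their instances are also far from posynomials, since they come from expanding products of factors $e^{hy_i}-1$ and so contain many terms of each sign. For the related question of nonnegativity the number of negative terms matters: with only one, nonnegativity reduces to a convex program \cite{CS}. Two questions therefore remain. \emph{What is the exact complexity of recognizing signomial convexity, and does it drop for signomials that are almost posynomials?}

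\paragraph{Contributions.}
We answer both questions. The relevant class is $\UR$, which satisfies $\mathrm{coNP}\subseteq\UR\subseteq\mathrm{PSPACE}$. Inputs have rational coefficients and exponents written in binary, and constrained domains are rational polytopes.

\begin{theorem}\label{thm:main}
Recognizing convexity, log-coordinate convexity, or log-log convexity of a signomial is $\UR$-complete, in both the constrained and the unconstrained setting. Hardness holds for integer coefficients bounded by a polynomial in $n$, under the following further restrictions.
\begin{enumerate}
\item[\textup{(a)}] For convexity: $f$ is a quartic form with no negative coefficient, and $x$ ranges over $[1,2]^n$ or over $\R^n_{++}$.
\item[\textup{(b)}] For log-coordinate and log-log convexity: $f$ is positive and has exactly one negative coefficient, its exponents are integer vectors with $\|\alpha\|_1\le18$, and $y$ ranges over $[-1,1]^n$ or over $\R^n$.
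\end{enumerate}
\end{theorem}

The number of negative coefficients is optimal in both parts. The theorem implies the six hardness results of \cite{ZSV}. It also shows that, unless $\ER=\mathrm{NP}$, failure of these properties does not in general admit certificates checkable in polynomial time. A second result, Theorem~\ref{thm:threshold}, excludes approximation. Given a posynomial $P$, it is coNP-hard to tell whether $P-4$ is log-log convex or $P-c$ fails to be log-log convex for every $c>0$.

The reductions of \cite{ZSV} for the logarithmic notions approximate the Hessian of a polynomial and absorb the error into a curvature gap. The instances needed for $\UR$-hardness can have doubly exponentially small negative curvature, which such an error would swamp. We use a test for log-convexity that is linear in the coefficients (Section~\ref{sec:framework}). We then construct two exponential sums for which this test has the lower bounds $+z^4$ and $-z^4$, valid everywhere and tight up to $O(z^6)$. Adding copies of them proves hardness on a box and globally at once (Section~\ref{sec:hardness}). For the upper bound (Section~\ref{sec:membership}), the difficulty is that a rational box in logarithmic coordinates has transcendental endpoints in the original variables.

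\paragraph{Related work.}
The closest work is \cite{ZSV}, from which we take the problems and their names. It builds on the NP-hardness of convexity for quartic polynomials \cite{AOPT} and for cubics on a box \cite{AH}. Bl\"aser, Dutta and Jindal \cite{BDJ} proved that convexity of quartic polynomials is $\UR$-complete. Together with the substitution $x=u-v$ of \cite{ZSV}, this already gives $\UR$-hardness of ordinary signomial convexity on the orthant. Hardness in part~(a) is thus only a refinement of known results. It makes coefficients positive by adding a power of a linear form, a device also used by Chin \cite{Chin}. The main new results are part~(b), Theorem~\ref{thm:threshold}, and the upper bound on constrained logarithmic domains. We know of no earlier $\UR$-hardness result for the logarithmic notions, and of no hardness result for them with boundedly many negative terms.

Several tools are borrowed. Our starting problem is made hard by a repeated-squaring argument modeled on Schaefer and \v{S}tefankovi\v{c} \cite[Lemma~2.7]{SS}. Hiding a quartic form at a degenerate critical point goes back to Murty and Kabadi \cite{MK}. The upper bound combines the arithmetic--geometric mean method for logarithms \cite{Brent,BB} with a transcendence measure for $e$ \cite{NW}, in the spirit of the elimination of real constants by Allender et al.\ \cite{ABKM}.

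\section{Recognition Problems and Reduction Framework}\label{sec:framework}

\subsection{Quartic nonnegativity: definition and hardness}

An \emph{existential formula} is a Boolean combination of polynomial equations and inequalities with integer coefficients, preceded by existential quantifiers over $\R$. We take all its polynomials to have degree at most four, which can be arranged by adding variables. The class $\ER$ consists of the problems with a polynomial-time many-one reduction to the truth of existential sentences, and $\UR$ consists of their complements \cite{SS}.

\begin{problem}[\QN]
Given a quartic form $q$ with integer coefficients, decide whether $q(z)\ge0$ for all $z\in\R^n$.
\end{problem}

We need hardness of this problem with small coefficients. Appendix~\ref{app:quartic} proves it by standard methods.

\begin{lemma}\label{lem:quartic}
\QN{} is $\UR$-hard, even for nonzero forms whose coefficients are bounded by a polynomial in $n$.
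\end{lemma}

\subsection{The signomial problems}

Each problem below has a \emph{constrained} variant, whose input includes a rational polytope $X\subset\R^n_{++}$ or $Y\subset\R^n$ given by inequalities. In the \emph{unconstrained} variant, $X=\R^n_{++}$ or $Y=\R^n$. The description of the compact domain is left open in \cite{ZSV}. An upper bound requires a choice, and polytopes cover all the compact domains in the reductions there.

\begin{problem}[\SC]
Is the signomial $f$ convex on $X$?
\end{problem}
\begin{problem}[\LCC]
Is its exponential form $g$ convex on $Y$?
\end{problem}
\begin{problem}[\LLC]
Is $g$ positive, and $\log g$ convex, on $Y$?
\end{problem}

In \cite{ZSV} positivity is a promise. Our hard instances satisfy it and our upper bound does not use it, so the results apply under either convention.

We first dispose of ordinary convexity. We use \cite[Theorem~2.3]{AOPT}, which turns an integer biquadratic form $b$ in polynomial time into a quartic form $p$ that is convex exactly when $b\ge0$. After doubling, the coefficients of $p$ are integers bounded by a polynomial in the dimension and the coefficients of $b$. Throughout, $|\cdot|$ denotes the Euclidean norm.

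\begin{theorem}\label{thm:ordinary}
Both variants of \SC{} are $\UR$-hard under the restrictions of Theorem~\ref{thm:main}\textup{(a)}.
\end{theorem}

\begin{proof}
Take $q$ from Lemma~\ref{lem:quartic}, multiplied by $24$ so that the symmetric four-linear form $T$ with $T(z,z,z,z)=q(z)$ has integer entries. Let $S$ be the sum of their absolute values, and put
\[
 b(x,y)=T(x,x,y,y)+S\bigl(|x|^2|y|^2-(x\cdot y)^2\bigr).
\]
Then $b(z,z)=q(z)$. If $|x|=|y|$, write $x=z+w$ and $y=z-w$. We have $z\perp w$, so
\[
 b(x,y)=q(z)+q(w)-2T(z,z,w,w)+4S|z|^2|w|^2\ge q(z)+q(w).
\]
By homogeneity in each argument, $b\ge0$ if and only if $q\ge0$. We thus obtain a quartic form $p$ that is convex if and only if $q\ge0$.

Let $S'$ be $16$ times the sum of the absolute values of the coefficients of $p$, and set
\[
 f(u,v)=p(u-v)+S'\Bigl(\sum_i(u_i+v_i)\Bigr)^4 .
\]
Every quartic monomial has coefficient at least $S'$ in the second summand and at least $-S'$ in the first. Hence $f$ has no negative coefficient. If $p$ is convex, then $f$ is convex everywhere. Otherwise, by homogeneity, $p$ is nonconvex on every ball around $0$. Since $f(\frac32\mathbf 1+w,\frac32\mathbf 1-w)$ equals $16p(w)$ plus a constant, $f$ is then nonconvex on the box with sides $[1,2]$.
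\end{proof}

\subsection{A linear test for log-convexity}

The usual criterion $g\nabla^2g-\nabla g\nabla g^\top\succeq0$ is quadratic in $g$, so it behaves badly under sums. We work with its Schur complement form. For $g(y)=\sum_\alpha c_\alpha e^{\alpha\cdot y}$, define
\[
 E_g(y,d)=g(y)-2\nabla g(y)\cdot d+d^\top\nabla^2g(y)d
 =\sum_\alpha c_\alpha e^{\alpha\cdot y}(1-\alpha\cdot d)^2 .
\]
This expression is linear in $g$. It satisfies $E_c=c$ for a constant $c$, and $E_{g\circ L}(y,d)=E_g(Ly,Ld)$ for a linear map $L$. If $g>0$ and $\varphi=\log g$, then
\begin{equation}\label{eq:identity}
 E_g(y,d)=g(y)\bigl[(1-\nabla\varphi(y)\cdot d)^2+d^\top\nabla^2\varphi(y)d\bigr].
\end{equation}

\begin{lemma}[Linear test]\label{lem:test}
Let $g>0$ on $\R^n$, and put $\widehat g(s,y)=e^sg(y)$.
\begin{enumerate}
\item[\textup{(i)}] If $E_g\ge0$ everywhere, then $g$ and $\widehat g$ are log-convex.
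\item[\textup{(ii)}] If $E_g(y,d)<0$, then $g$ is not log-convex, and $\widehat g$ is not quasiconvex on any convex neighborhood of $(0,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $y$ and $d$. If $\nabla\varphi(y)\cdot d\ne0$, rescale $d$ so that this number is $1$. Otherwise replace $d$ by arbitrarily large multiples. In both cases \eqref{eq:identity} gives $d^\top\nabla^2\varphi(y)d\ge0$. So $\varphi$ and $\log\widehat g=s+\varphi$ are convex.

(ii) By \eqref{eq:identity}, $d^\top\nabla^2\varphi(y)d<0$. Along the line $\lambda\mapsto(-\lambda\nabla\varphi(y)\cdot d,\ y+\lambda d)$, the function $\log\widehat g$ has zero first derivative and negative second derivative at $\lambda=0$. A quasiconvex function has no strict local maximum in the interior of a segment.
\end{proof}

\section{Hardness for Transformed Convexity with One Negative Term}\label{sec:hardness}

\subsection{Hardness of approximation}

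For a posynomial $P$, let $\tau(P)$ be the supremum of the numbers $c\ge0$ such that $P-c$ is log-log convex on the whole orthant.

\begin{theorem}\label{thm:threshold}
For posynomials $P$ with all coefficients equal to $1$ and exponents in $\{-1,0,1\}^n$ with $\|\alpha\|_1\le3$, it is coNP-hard to distinguish between the following alternatives.
\begin{description}
\item[\textup{\textsc{Yes}:}] $P-c$ is log-log convex on $\R^n_{++}$ for all $c\in[0,4]$.
\item[\textup{\textsc{No}:}] $P-c$ is log-log convex on $\R^n_{++}$ for no $c>0$.
\end{description}
Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates $\tau(P)$ within any multiplicative factor.
\end{theorem}

\begin{proof}
It is NP-complete to decide whether $\{1,\dots,n\}$ can be $2$-colored so that no member of a given nonempty family of triples is monochromatic \cite{Lov}. Let $V$ consist of the unit vectors $e_i$ and of the vectors $e_i+e_j+e_k$ for the given triples. Put $P=\sum_{v\in V}(x^v+x^{-v})$, and note that $P\ge2|V|\ge8$. For its exponential form $g$, the AM--GM inequality gives
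\[
 E_g(y,d)=\sum_{v\in V}\bigl[e^{v\cdot y}(1-v\cdot d)^2+e^{-v\cdot y}(1+v\cdot d)^2\bigr]
 \ge2\sum_{v\in V}\bigl|1-(v\cdot d)^2\bigr|
 \ge2\sum_{v\in V}\bigl|1-|v\cdot d|\bigr|.
\]

Suppose there is no valid coloring. For any $d$, coloring $i$ according to whether $d_i\ge0$ leaves some triple monochromatic. For this triple $|d_i+d_j+d_k|=|d_i|+|d_j|+|d_k|$, so
\[
 \tfrac12E_g(y,d)\ge(1-|d_i|)+(1-|d_j|)+(1-|d_k|)+(|d_i+d_j+d_k|-1)=2 .
\]
Thus $E_{g-c}\ge0$ for $c\le4$, and Lemma~\ref{lem:test}(i) gives \textsc{Yes}.

Suppose instead that $\sigma\in\{\pm1\}^n$ is a valid coloring. Then $v\cdot\sigma=\pm1$ for all $v\in V$, so $E_{g-c}(\lambda\sigma,\sigma)=4|V|e^{-\lambda}-c$. For any $c>0$ this is negative when $\lambda$ is large. Either $g-c$ is not everywhere positive or Lemma~\ref{lem:test}(ii) applies, so \textsc{No} holds.
\end{proof}

\subsection{Hardness for the universal theory of the reals}

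Every quartic form is a signed sum of fourth powers of linear forms. Since $E_g$ is linear in $g$ and commutes with linear substitutions, it suffices to realize the two functions $\pm z^4$. For an exponential sum $G(t,z)=\sum c_{uv}e^{ut+vz}$ in two variables, write
\[
 F_G(t,z,a,b)=4E_G\bigl((t,z),\tfrac12(a,b)\bigr)=\sum c_{uv}e^{ut+vz}(2-ua-vb)^2 .
\]

\begin{lemma}[Quartic gadgets]\label{lem:gadget}
There are exponential sums $G_{+1},G_{-1}$ with integer coefficients and integer exponents, and constants $c>0$ and $\mu_1,\mu_2\in\R$, such that the following hold for $\sigma=\pm1$.
\begin{enumerate}
\item[\textup{(i)}] $G_\sigma>0$ on $\R^2$, and its constant term is negative. Each of its thirteen other terms has a positive coefficient and an exponent $(u,v)$ with $u\ne0$ and $|u|+4|v|\le17$.
\item[\textup{(ii)}] $F_{G_\sigma}(t,z,a,b)\ge\sigma cz^4$ on $\R^4$.
\item[\textup{(iii)}] $F_{G_\sigma}(\mu_1z^2,\,z,\,1+\mu_2z^2,\,z)=\sigma cz^4+O(z^6)$ as $z\to0$.
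\end{enumerate}
\end{lemma}

The gadgets are assembled from three pieces. A sum $A(t)$, which carries the negative constant, holds $(t,a)$ close to $(0,1)$. At that point a second sum $B(t,z)$ contributes a quantity comparable to $(b-z)^2+z^6$. This ties $b$ to $z$ at no cost of order four. A third sum $H(t,z)$ contributes $z^4$. It uses only exponents already present, so it can be added with either sign. The proof is in Appendix~\ref{app:gadget}. The gadgets do not depend on the input, so they can be hard-wired into the reduction.

In (iii) the relation $b=z$ is linear. It can therefore hold simultaneously for all copies of the gadgets, while each copy has its own variables $t$ and $a$.

\begin{theorem}\label{thm:transformed}
Consider positive signomials in $n$ variables with $O(n)$ terms, integer coefficients, and integer exponents satisfying $\|\alpha\|_1\le18$. Assume that exactly one coefficient is negative, that its magnitude is $O(n)$, and that all other coefficients are $O(1)$. On this class it is $\UR$-hard to distinguish between the following alternatives.
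\begin{description}
\item[\textup{\textsc{Yes}:}] The exponential form is log-convex on the whole space.
\item[\textup{\textsc{No}:}] The exponential form is not quasiconvex on any convex neighborhood of the origin.
\end{description}
\end{theorem}

\begin{proof}
Take $q$ from Lemma~\ref{lem:quartic}. Write it as a sum of polynomially many monomials with coefficients $\pm1$, and apply to each the polarization identity
\[
 384\,w_1w_2w_3w_4=\sum_{\epsilon\in\{\pm1\}^4}\epsilon_1\epsilon_2\epsilon_3\epsilon_4\,(\epsilon\cdot w)^4 .
\]
This gives $384\,q(z)=\sum_{k=1}^m\sigma_k\ell_k(z)^4$ in polynomial time. Here $\sigma_k=\pm1$, and each $\ell_k$ is a linear form with integer coefficients whose absolute values sum to at most $4$. With new variables $t_1,\dots,t_m$ and $s$, define
\[
 g(t,z)=\sum_{k=1}^mG_{\sigma_k}\bigl(t_k,\ell_k(z)\bigr),\qquad \widehat g(s,t,z)=e^sg(t,z).
\]
The reduction outputs the signomial whose exponential form is $\widehat g$.

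By Lemma~\ref{lem:gadget}(i), $g$ is positive. The $m$ constant terms merge into one negative multiple of $e^s$ in $\widehat g$, of size $O(m)$. Every other term involves exactly one $t_k$, so terms from different summands do not merge. Their coefficients are therefore positive and $O(1)$. Their exponents have $1$-norm at most $1+|u|+4|v|\le18$. Thus the output is in the stated class.

For a direction $(a,b)$, split in the same way as $(t,z)$, we have
\begin{equation}\label{eq:sum}
 4E_g\bigl((t,z),\tfrac12(a,b)\bigr)=\sum_{k=1}^mF_{G_{\sigma_k}}\bigl(t_k,\ell_k(z),a_k,\ell_k(b)\bigr).
\end{equation}
By Lemma~\ref{lem:gadget}(ii) this is at least $384\,c\,q(z)$. If $q\ge0$, Lemma~\ref{lem:test}(i) gives \textsc{Yes}.

If $q(\bar z)<0$, choose
\[
 z=b=\varepsilon\bar z,\qquad t_k=\mu_1\ell_k(z)^2,\qquad a_k=1+\mu_2\ell_k(z)^2 .
\]
By Lemma~\ref{lem:gadget}(iii), the sum \eqref{eq:sum} equals $384\,c\,q(\bar z)\varepsilon^4+O(\varepsilon^6)$, which is negative for all small $\varepsilon>0$. The points $(t,z)$ tend to the origin, so Lemma~\ref{lem:test}(ii) gives \textsc{No}.
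\end{proof}

Log-convexity implies convexity, which implies quasiconvexity. Theorem~\ref{thm:transformed} therefore proves all four hardness statements in Theorem~\ref{thm:main}(b). It also applies to any other convex domain with the origin in its interior.

\section{Matching Upper Bounds}\label{sec:membership}

Under $x=e^y$, an integer inequality $a\cdot y\le b$ becomes $x^a\le e^b$. The constrained logarithmic problems thus lead to formulas containing the constant $e$. The next lemma, proved in Appendix~\ref{app:e}, removes it.

\begin{lemma}[Eliminating $e$]\label{lem:e}
Given an existential formula $\Phi(\theta)$ with one free variable, one can construct in polynomial time an existential sentence that is true if and only if $\Phi(e)$ holds.
\end{lemma}

\begin{theorem}\label{thm:upper}
Both variants of \SC, \LCC{} and \LLC{} belong to $\UR$.
\end{theorem}

\begin{proof}
An empty domain is detected by linear programming and is a trivial case. Otherwise, linear programming gives rational equations for the linear space $\mathcal V$ parallel to the affine hull of the domain. A smooth function $\psi$ is nonconvex on the domain exactly when $d^\top\nabla^2\psi\,d<0$ for some $d\in\mathcal V$ at some relative interior point. By continuity we may allow any point of the domain.

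Let $D$ be the product of the denominators of all exponents, and introduce $w_j>0$ with $x_j=w_j^D$. Each $x^\alpha=\prod_jw_j^{D\alpha_j}$ then has integer exponents of polynomial bit length. Repeated squaring and inversion define it by polynomially many quadratic equations. Failure of convexity is the existence of $x\in X$ and $d\in\mathcal V$ with
\[
 \sum_\alpha c_\alpha x^\alpha\Bigl[\Bigl(\sum_j\alpha_jd_j/x_j\Bigr)^2-\sum_j\alpha_jd_j^2/x_j^2\Bigr]<0 .
\]
This is an existential sentence of polynomial length.

For the other two problems, put $f_i(x,d)=\sum_\alpha c_\alpha x^\alpha(\alpha\cdot d)^i$ for $i=1,2$. The failure condition is $f_2<0$ for log-coordinate convexity. For log-log convexity it is ``$f\le0$ or $ff_2<f_1^2$''. Write $Y=\{y:a_i\cdot y\le b_i\text{ for all }i\}$ with integer data. Let $\Phi(\theta)$ say that $\theta>0$ and that some $x\in\R^n_{++}$ and $d\in\mathcal V$ satisfy the failure condition and all inequalities $x^{a_i}\le\theta^{b_i}$. By repeated squaring, $\Phi$ has polynomial length. The instance is negative exactly when $\Phi(e)$ holds, so Lemma~\ref{lem:e} applies.
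\end{proof}

Theorems~\ref{thm:ordinary}, \ref{thm:transformed} and~\ref{thm:upper} together prove Theorem~\ref{thm:main}.

\section{Conclusion}

All three kinds of signomial convexity are $\UR$-complete to recognize, on polytopes and globally. For the two logarithmic notions, the problem is trivial with no negative term and already has its full complexity with one. For global log-log convexity, even the admissible size of that term cannot be approximated. We have not tried to optimize the exponent bound $18$. Theorem~\ref{thm:threshold} gives coNP-hardness of global log-log convexity with the bound $3$, and we do not know the least bound for which $\UR$-hardness holds.

\begin{thebibliography}{99}\small
\bibitem{AAM} M. Abrahamsen, A. Adamaszek and T. Miltzow. The art gallery problem is $\ER$-complete. \emph{J. ACM} 69(1), 2022.
\bibitem{ADB} A. Agrawal, S. Diamond and S. Boyd. Disciplined geometric programming. \emph{Optim. Lett.} 13:961--976, 2019.
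\bibitem{AH} A. A. Ahmadi and G. Hall. On the complexity of detecting convexity over a box. \emph{Math. Program.} 182:429--443, 2020.
\bibitem{AOPT} A. A. Ahmadi, A. Olshevsky, P. A. Parrilo and J. N. Tsitsiklis. NP-hardness of deciding convexity of quartic polynomials and related problems. \emph{Math. Program.} 137:453--476, 2013.
\bibitem{ABKM} E. Allender, P. B\"urgisser, J. Kjeldgaard-Pedersen and P. B. Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.} 38:1987--2006, 2009.
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{BDJ} M. Bl\"aser, S. Dutta and G. Jindal. Problems from optimization and computational algebra equivalent to Hilbert's Nullstellensatz. arXiv:2510.19704, 2025.
\bibitem{BB} J. M. Borwein and P. B. Borwein. \emph{Pi and the AGM}. Wiley, 1987.
\bibitem{BKVH} S. Boyd, S.-J. Kim, L. Vandenberghe and A. Hassibi. A tutorial on geometric programming. \emph{Optim. Eng.} 8:67--127, 2007.
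\bibitem{Brent} R. P. Brent. Fast multiple-precision evaluation of elementary functions. \emph{J. ACM} 23:242--251, 1976.
\bibitem{CS} V. Chandrasekaran and P. Shah. Relative entropy relaxations for signomial optimization. \emph{SIAM J. Optim.} 26:1147--1173, 2016.
\bibitem{Chin} T. Chin. Real stability and log concavity are coNP-hard. arXiv:2405.00162, 2024.
\bibitem{Lov} L. Lov\'asz. Coverings and colorings of hypergraphs. In \emph{Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, 3--12, 1973.
\bibitem{MK} K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Math. Program.} 39:117--129, 1987.
\bibitem{NW} Yu. Nesterenko and M. Waldschmidt. On the approximation of the values of exponential function and logarithm by algebraic numbers. \emph{Mat. Zapiski} 2:23--42, 1996. arXiv:math/0002047.
\bibitem{SS} M. Schaefer and D. \v{S}tefankovi\v{c}. Beyond the existential theory of the reals. \emph{Theory Comput. Syst.} 68, 2024. arXiv:2210.00571.
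\bibitem{ZSV} R. Zheng, I. Sakos and A. Varvitsiotis. Recognizing signomial convexity is hard. arXiv:2610.01812, 2026.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:framework}}\label{app:quartic}

The \emph{length} of an integer polynomial is the sum of the absolute values of its coefficients. The degree and bit-size bounds for quantifier elimination \cite[Theorem~14.16]{BPR} have the following standard consequence.

\begin{fact}\label{fact:qe}
There is a polynomial $\nu$ with positive integer coefficients and the following property. If an existential formula of size $L$ defines a set $S\subseteq\R$, then every boundary point of $S$ is a root of a nonzero integer polynomial of degree at most $\Delta$ and length at most $2^\Delta$, where $\Delta=2^{\nu(L)}$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:quartic}]
It is $\ER$-complete to decide whether a system of equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$ has a solution in $[\frac12,2]^n$ \cite{AAM}. Delete repeated equations, and add $2x_i-1=u_i^2$ and $2-x_i=v_i^2$ with new variables $u_i,v_i$. Let $R$ be the sum of the squared residuals of all equations. It has degree four and polynomially bounded integer coefficients, and it has a real zero exactly when the system is feasible.

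The sublevel sets of $R$ are bounded, so its minimum is attained. This minimum is the boundary point of $\{\theta:\exists x,u,v\ \ R\le\theta\}$. A nonzero root of a nonzero integer polynomial has modulus at least the reciprocal of its length. Fact~\ref{fact:qe} therefore gives a polynomially bounded $m\ge1$ such that either $\min R=0$ or $\min R\ge2^{-2^m}$.

With new variables $w_1,\dots,w_m$ and the constant $w_0=\frac14$, put
\[
 q_0=R+16\sum_{k=1}^m(w_k-w_{k-1}^2)^2+16w_m^4-w_m^2 .
\]
If $R$ has a zero, then $q_0<0$ at that zero when $w_k=4^{-2^k}$.

Conversely, suppose $q_0<0$ at some point, and let $\delta=|w_m|$. Then $0<\delta<\frac14$, $R<\delta^2$, and
\[
 |w_k|\le w_{k-1}^2+\delta/4\le\max\{2w_{k-1}^2,\ \delta/2\}\qquad(1\le k\le m).
\]
Induction gives $|w_k|\le\max\{2^{-2^k-1},\delta/2\}$. For $k=m$ this forces $\delta\le2^{-2^m-1}$. Hence $\min R<2^{-2^m}$, and $R$ has a zero.

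Thus $q_0\ge0$ everywhere exactly when the system is infeasible. Let $q$ be the degree-four homogenization of $16q_0$. It has polynomially bounded integer coefficients, and by continuity it is nonnegative if and only if $q_0$ is.
\end{proof}

\section{Proofs for Section~\ref{sec:hardness}}\label{app:gadget}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
We use $(\xi,z,\eta)$ as coordinates on $\R^4$, where
\[
 \xi=(t,a-1),\qquad\eta=b-z,\qquad\text{and we set}\quad\omega=z^6+\eta^2 .
\]
The origin and the unit ball refer to these coordinates. Note that $|z|\le\omega^{1/6}$ and $|\eta|\le\omega^{1/2}$. In Steps 1--4, all $O(\cdot)$ estimates hold on the unit ball, with constants independent of the parameter $W$ introduced below.

\medskip\noindent\emph{Step 1: the sum $A$.}
Write $x=e^t$ and $h(t)=(x-1)^4(5x+1)x^{-4}$. For an integer $K>19$, put
\[
 A(t)=e^{2t}\bigl(K+h(t)\bigr)=5x^3+(K-19)x^2+26x-14+x^{-1}+x^{-2}.
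\]
Clearly $A>0$. Differentiation in $t$ gives
\[
 h'=(x-1)^3(5x^2+15x+4)x^{-4},\qquad h''=(x-1)^2(5x^3+10x^2+41x+16)x^{-4},
\]
and hence
\[
 (K+h)h''-h'^2=\frac{(x-1)^2}{x^7}\Bigl[Kx^3(5x^3+10x^2+41x+16)-(x-1)^4(95x^2+50x-1)\Bigr].
\]
The ratio of $(x-1)^4(95x^2+50x-1)$ to $x^3(5x^3+10x^2+41x+16)$ is negative near $0$ and tends to $19$ at infinity. It is therefore bounded above on $(0,\infty)$. Fix $K$ larger than its supremum.

Then $\varphi=\log A$ satisfies $\varphi''(t)>0$ for $t\ne0$. Also $\varphi''=72t^2/K+O(|t|^3)$ and $\varphi'=2+O(|t|^3)$. By \eqref{eq:identity},
\[
 F_A=A\bigl[(2-a\varphi')^2+a^2\varphi''\bigr].
\]
Thus $F_A\ge0$, with equality only when $\xi=0$, and
\begin{equation}\label{eq:A}
 F_A=Q(\xi)+O(|\xi|^3),\qquad Q(\xi)=72\xi_1^2+4K\xi_2^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the sum $B$.}
Let $r(z)=e^z-2+e^{-z}\ge0$, and put
\[
 B(t,z)=e^{2t}\bigl(28\,r(z)+r(2z)\bigr)+48\,e^tr(z)+e^{-t}r(4z).
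\]
With $\chi=2-ua$, a summand $e^{ut}r(vz)$ contributes to $F_B$ the amount
\begin{equation}\label{eq:term}
 2e^{ut}\bigl[\chi^2(\cosh vz-1)-2\chi vb\sinh vz+v^2b^2\cosh vz\bigr].
\end{equation}
The restriction of $F_B$ to $\xi=0$ is therefore $F_B^0=2(p_2b^2-2p_1b+p_0)$, where, writing $r=r(z)$,
\begin{align*}
 p_2&=76\cosh z+4\cosh2z+16\cosh4z=96+174r+162r^2+64r^3+8r^4,\\
 p_1&=48\sinh z+12\sinh4z=12\,(8+10r+6r^2+r^3)\sinh z,\\
 p_0&=48(\cosh z-1)+9(\cosh4z-1)=96r+90r^2+36r^3+\tfrac92r^4 .
\end{align*}
Using $\sinh^2z=r(r+4)/4$ to expand $p_2p_0-p_1^2$, and completing the square, we get
\[
 F_B^0=2p_2\Bigl(b-\frac{p_1}{p_2}\Bigr)^2+\frac{2r^3(684+780r+183r^2+9r^3)}{p_2}.
\]
So $F_B^0>0$ unless $z=b=0$. Since $p_1/p_2=z+O(|z|^3)$ and $r=z^2+O(z^4)$, there are constants $c_1,c_2>0$ with
\begin{equation}\label{eq:B0}
 c_1\omega\le F_B^0\le c_2\omega\qquad\text{on the unit ball.}
\end{equation}

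Next expand the entire function $F_B$ in powers of $\xi,z,\eta$. By \eqref{eq:term}, every monomial has even degree at least two in $(z,\eta)$. The coefficient of $z^2\eta^0$, as a function of $\xi$, is
\[
 32e^{2t}\rho(2-2a)+48e^t\rho(2-a)+16e^{-t}\rho(2+a),\qquad \rho(\chi)=\chi^2-4\chi+2 .
\]
This equals $96\xi_1+384\xi_2+O(|\xi|^2)$. Every other monomial in $(z,\eta)$ of positive even degree is $O(\omega^{2/3})$. Hence
\begin{equation}\label{eq:B}
 F_B=F_B^0+(96\xi_1+384\xi_2)z^2+O\bigl(|\xi|^2\omega^{1/3}+|\xi|\omega^{2/3}\bigr).
\end{equation}

\medskip\noindent\emph{Step 3: the sum $H$.}
Put $H=e^{2t}\psi(z)$, where
\[
 \psi(z)=\tfrac1{12}r(z)^2=\tfrac1{12}\bigl(r(2z)-4r(z)\bigr)=\tfrac1{12}z^4+O(z^6).
\]
Then $0\le H\le B$, and $F_H=e^{2t}\bigl[4(1-a)^2\psi-4(1-a)b\psi'+b^2\psi''\bigr]$. Both $\psi$ and $b\psi'$ are $O(\omega^{2/3})$. Also $b^2\psi''=(z+\eta)^2(z^2+O(z^4))=z^4+O(\omega)$. Therefore
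\begin{equation}\label{eq:H}
 F_H=z^4+O\bigl(\omega+|\xi|\omega^{2/3}\bigr).
\end{equation}

\medskip\noindent\emph{Step 4: a minimum of order six.}
Let $\kappa=-(2/3,\,48/K)$. For an integer $W\ge1$, define
\[
 \Gamma_W=WA+B+\frac{Q(\kappa)}WH,\qquad \zeta=\xi-\frac{z^2}W\kappa,\qquad N=W|\zeta|^2+\omega .
\]
The vector $\kappa$ is chosen so that
\[
 WQ(\xi)+(96\xi_1+384\xi_2)z^2+\frac{Q(\kappa)}Wz^4=WQ(\zeta).
\]
By \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:H}, it follows that
\[
 F_{\Gamma_W}=WQ(\zeta)+F_B^0+O\bigl(W|\xi|^3+|\xi|^2\omega^{1/3}+|\xi|\omega^{2/3}+\omega/W\bigr).
\]
For $j=1,2$ we have
\[
 |\xi|^j\omega^{1-j/3}=W^{-j/3}(W|\xi|^3)^{j/3}\omega^{1-j/3}\le W^{-1/3}(W|\xi|^3+\omega).
\]
Moreover $W|\xi|^3=O(W|\zeta|^3+\omega/W^2)$ and $|\zeta|=O(|\xi|+1/W)$. Consequently
\begin{equation}\label{eq:local}
 F_{\Gamma_W}=WQ(\zeta)+F_B^0+O\bigl((|\xi|+W^{-1/3})N\bigr).
\end{equation}
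By \eqref{eq:B0} and positive definiteness of $Q$, the main term $WQ(\zeta)+F_B^0$ lies between two fixed positive multiples of $N$. Hence there are $c_3>0$ and an open ball $U$ around the origin, inside the unit ball and both independent of $W$, such that
\begin{equation}\label{eq:lower}
 F_{\Gamma_W}\ge c_3N\quad\text{on $U$, for all large $W$.}
\end{equation}

\medskip\noindent\emph{Step 5: positivity outside $U$.}
The nonzero exponents occurring in $A$, $B$ and $H$ are the thirteen vectors
\[
 (\pm1,0),\quad(\pm2,0),\quad(3,0),\quad(1,\pm1),\quad(2,\pm1),\quad(2,\pm2),\quad(-1,\pm4).
\]
Let $\Pi$ be the sum of the corresponding exponentials, each with coefficient $1$. For some $c_4>0$,
\[
 F_\Pi\ge c_4e^{|t|}\qquad\text{and}\qquad F_\Pi\ge c_4e^{|z|-2|t|}(1+a^2+b^2)\qquad\text{on }\R^4 .
\]
For the first bound with $t\ge0$, use the exponents $(1,0),(2,0)$ and the inequality $(2-a)^2+(2-2a)^2\ge\frac45$. For $t\le0$ use their negatives. For the second bound with $z\ge0$, use $(1,1),(2,1),(2,2)$, whose three affine functions $2-ua-vb$ span $1,a,b$. For $z\le0$ change the sign of $v$. Multiplying the cube of the first bound by the second gives
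\begin{equation}\label{eq:growth}
 F_\Pi\ge c_4\bigl(e^{|t|+|z|}(1+a^2+b^2)\bigr)^{1/4}.
\end{equation}

For $0\le\theta\le1$, the sum $59A+B+\theta H$ has constant term $-826$, and each of its thirteen other coefficients is at least $1$. Adding $(W-59)A$ shows that, for large $W$, these thirteen coefficients of $\Gamma_W$ are also at least $1$. Since $F_A\ge0$, it also shows that
\begin{equation}\label{eq:coercive}
 F_{\Gamma_W}\ge F_\Pi-826\quad\text{on $\R^4$, for all large $W$.}
\end{equation}

We claim that $F_{\Gamma_W}>0$ outside $U$ for all large $W$. Otherwise there are points $w_W\notin U$ with $F_{\Gamma_W}(w_W)\le0$ for arbitrarily large $W$. By \eqref{eq:growth} and \eqref{eq:coercive} they stay in a compact set, so a subsequence converges to some $w\notin U$. Along it,
\[
 WF_A(w_W)+F_B(w_W)\le-\frac{Q(\kappa)}WF_H(w_W)\longrightarrow0 .
\]
As $F_A\ge0$, this forces $F_A(w)=0$ and $F_B(w)\le0$. Step~1 gives $\xi=0$ at $w$, and then Step~2 gives $z=b=0$. So $w$ is the origin, a contradiction.

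\medskip\noindent\emph{Step 6: the two gadgets.}
Fix $W$ large enough for Steps 4 and 5, and write $\Gamma=\Gamma_W$. Constants may now depend on $W$. We claim that, for some integer $C\ge1$,
\begin{equation}\label{eq:dominate}
 |F_H-z^4|\le CF_\Gamma\qquad\text{on }\R^4 .
\end{equation}
On $U$, estimate \eqref{eq:H} gives $|F_H-z^4|=O(\omega+|\xi|^3)=O(N)$, and \eqref{eq:lower} applies. On the closed complement of $U$, the function $F_\Gamma$ is positive and tends to infinity, so it is bounded away from zero. There \eqref{eq:coercive} gives $F_\Pi=O(F_\Gamma)$. The exponents of $H$ are among the thirteen, and its coefficients have absolute value at most $\frac12$, so $|F_H|\le F_\Pi$. Finally $z^4=O(F_\Pi)$ by \eqref{eq:growth}. This proves \eqref{eq:dominate}.

Set $G_\sigma=c\,(C\Gamma+\sigma H)$, where the positive integer $c$ clears all denominators. Its constant term is $-14cCW$. Its other coefficients are positive, because those of $\Gamma$ are at least $1$ and those of $H$ are at most $\frac12$ in absolute value. It is a positive function, because $A>0$ and $B\ge H\ge0$. Together with the list of exponents in Step~5, this proves (i). Property (ii) follows from \eqref{eq:dominate}.

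For (iii), take $(\mu_1,\mu_2)=\kappa/W$. On the stated curve $\zeta=0$ and $\eta=0$, so $N=z^6$. By \eqref{eq:B0} and \eqref{eq:local}, $F_\Gamma=O(z^6)$ there. Then \eqref{eq:dominate} gives $F_H=z^4+O(z^6)$, and (iii) follows.
\end{proof}

\section{Proofs for Section~\ref{sec:membership}}\label{app:e}

\begin{proof}[Proof of Lemma~\ref{lem:e}]
We show that the truth value of $\Phi$ is constant on a small interval around $e$. We then define a nonempty subset of that interval by a short formula.

\medskip\noindent\emph{Step 1: separation.}
Let $\Phi$ have size $L$, put $\Delta=2^{\nu(L)}$, and let $\beta$ be a boundary point of the set defined by $\Phi$. By Fact~\ref{fact:qe} and the Landau--Mignotte bound on factors, the minimal polynomial of $\beta$ over $\mathbb Z$ has degree at most $\Delta$ and length at most $4^\Delta$. By \cite[Theorem~4(1)]{NW}, a real algebraic number $\beta$ of degree $d$, whose minimal polynomial has length at most $\mathcal L$ with $\mathcal L\ge3$, satisfies
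\[
 |e-\beta|\ge\exp\bigl(-76000\,d^2(\log\mathcal L+d)\bigr).
\]
Consequently,
\begin{equation}\label{eq:separation}
 |\theta-e|<\exp(-228000\,\Delta^3)\quad\text{implies}\quad\bigl(\Phi(\theta)\Leftrightarrow\Phi(e)\bigr).
\end{equation}

\medskip\noindent\emph{Step 2: approximating the logarithm.}
For $0<s\le1$, define
\[
 a_0=1,\qquad b_0=s,\qquad a_{i+1}=\tfrac12(a_i+b_i),\qquad b_{i+1}=\sqrt{a_ib_i}.
\]
The common limit $M(s)$ satisfies $s\le b_i\le M(s)\le a_i$. Gauss's formula \cite[Chapter~1]{BB} states that
\[
 \frac{\pi}{2M(s)}=\int_0^\infty\frac{dx}{\sqrt{(x^2+1)(x^2+s^2)}} .
\]
The substitution $x\mapsto s/x$ shows that $[0,\sqrt s]$ carries half of the integral. Hence, as $s\to0$,
\[
 \frac\pi{2M(s)}=2(1+O(s))\operatorname{arsinh}(s^{-1/2})=\log(4/s)+O(\sqrt s).
\]

Let $\varepsilon=2^{-2^k}$ and $\varepsilon^4\le s\le3\varepsilon^4$. The ratios $\rho_i=b_i/a_i$ obey $\rho_{i+1}=2\sqrt{\rho_i}/(1+\rho_i)$. Thus $\rho_{i+1}\ge\sqrt{\rho_i}$ and $1-\rho_{i+1}\le(1-\rho_i)^2$. The first inequality gives $\rho_{k+2}\ge\frac12$. The second then gives $1-\rho_j\le\varepsilon^8$ for $j=2k+5$. Therefore
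\[
 0\le\frac1{M(s)}-\frac1{a_j(s)}\le\frac{1-\rho_j}{b_j}\le\varepsilon^4 .
\]
Uniformly for $1\le\theta\le3$ and large $k$, it follows that
\[
 J(\theta):=\frac1{a_j(\varepsilon^4)}-\frac1{a_j(\theta\varepsilon^4)}=\frac2\pi\log\theta+O(\varepsilon^2),
 \qquad
 \Lambda(\theta):=\frac{\varepsilon J(\theta)}{J(1+\varepsilon)}=\log\theta+O(\varepsilon).
\]
Fix an absolute integer $C_0$ such that the last error is at most $C_0\varepsilon$ for all large $k$.

\medskip\noindent\emph{Step 3: the sentence.}
The numbers $\varepsilon$ and $\Lambda(\theta)$ are obtained from $1$ and $\theta$ by $O(k)$ arithmetic operations and positive square roots. The condition
\[
 \Theta_k(\theta):\qquad 1\le\theta\le3\quad\text{and}\quad|\Lambda(\theta)-1|\le C_0\varepsilon
\]
can thus be written as an existential formula in time polynomial in $k$. It holds at $\theta=e$. Every solution satisfies $|\log\theta-1|\le2C_0\varepsilon$, and hence $|\theta-e|\le6C_0\varepsilon$. Take $k$ equal to $3\nu(L)$ plus a sufficiently large absolute constant. Then \eqref{eq:separation} applies to every solution, and $\exists\theta\,(\Theta_k(\theta)\wedge\Phi(\theta))$ is equivalent to $\Phi(e)$.
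\end{proof}

\end{document}
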